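# Approximating Repair-Based Inconsistency Degrees: A Dichotomy for Denial Constraints with Tuple Identifiers, under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The repair-based inconsistency degree of a database with $N$ tuples is the least fraction of them whose deletion restores consistency. We ask whether it can be estimated, by sampling or otherwise, without paying for the joins in the constraints. We consider denial constraints without constants or built-ins, over relations with tuple identifiers. If $w$ is the submodular width of the minimized constraints, a constant-ratio approximation takes time $N^{w+1}\,\mathrm{polylog}\,N$. Our main result assumes the randomized Exponential Time Hypothesis and applies to every fixed set of constraints with $w$ above an absolute constant. It says that time $N^{\Omega(w/\log w)}$ is needed just to tell a consistent database from one of degree $1/d$, where $d$ is the number of atoms in a widest constraint. Hence a class of constraints admits approximations with a common polynomial exponent exactly when its width is bounded. Identifiers cannot be dropped in general, but they can for cliques. Under the same hypothesis and for large $k$, testing whether a graph with $N$ edges is $K_k$-free or $1/(4k^2)$-far from it needs time $N^{\Omega(k)}$.

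## 1 Introduction

Bertossi [3] measures the inconsistency of a database by the fraction of tuples that a cardinality repair deletes. He shows that the measure is hard to compute exactly, and approximates it in polynomial time from the conflict hypergraph. Building that hypergraph means evaluating the joins in the constraints, so the degree of the polynomial grows with the constraints. For large databases he proposes to look for sample statistics that estimate the measure, to exploit bounds on join sizes, and to maintain estimates incrementally. Behind these proposals lies one question: *is a rough estimate of the amount of inconsistency fundamentally cheaper than a check of the constraints?*

There are reasons to hope so. An estimate with additive error $\varepsilon$ may ignore isolated violations. A database of degree $\varepsilon$ has linearly many disjoint violations, and a sample of sublinear size already contains one. For functional dependencies, sublinear estimators are known [22]. Chen and Yoshida [7] showed that, in their testing model, the falsity of a conjunctive query is testable with one-sided error and constantly many probes exactly when its core is $\alpha$-acyclic.

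The known lower bounds do not settle the question. Bounds on probes [2, 7] cannot exceed the size of the input. NP-hardness of the exact measure [3, 18, 19] says nothing about coarse approximations. Lower bounds for query evaluation [6, 13, 20, 21] use databases in which almost all tuples may be irrelevant, so that $0$ is a good estimate. Copying such a database does not help, because the irrelevant tuples are copied too.

We answer the question negatively for denial constraints without constants or built-ins. All lower bounds below assume the randomized Exponential Time Hypothesis (rETH). Our contributions are these:

1. For every fixed set of constraints with tuple identifiers and of sufficiently large width $w$, telling degree $0$ from degree $1/d$ needs time $N^{\Omega(w/\log w)}$ (Theorem 1). Arities are arbitrary and self-joins are allowed. The exponent is optimal up to a factor $O(\log w)$.
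2. For classes of such constraints, we obtain a dichotomy. Approximation with a common exponent is possible exactly when consistency checking is, namely when the width is bounded (Corollary 1).
3. For large cliques, identifiers are unnecessary and the logarithm disappears (Theorem 3). We know of no earlier superlinear time lower bound for testing freeness of a fixed subgraph at constant distance. Gaps between the query and time complexity of testers are studied in [9].
4. The first lower bound also covers three other measures proposed in [3], as well as sampling and incremental maintenance (Section 6).

Our reduction must write down a database in which every tuple belongs to a violation if there is any, without knowing a violation. We do this by letting each atom see only a *simulatable* part of a certificate for 3-colourability. The tuples are the runs of the simulator.

Several ingredients come from earlier work. Feige and Kilian [8] used zero knowledge to spread solutions over a whole instance. Gottlob [12] proved that finding a solution is NP-hard even when every tuple extends to one; there the query is part of the input. Our certificates use ideas from zero-knowledge proofs [11, 15] and private circuits [16], together with ramp secret sharing [4, 24]. Embedding a hard problem along flows in a query is Marx's method [20, 21], and the treatment of self-joins through cores follows [6, 13]. For unbounded arity, the exponent in [21] is $w^{1/4}$. We reach $w/\log w$ by ball growing in the style of Leighton and Rao [17]. The main new step is to make the embedding private against all atoms at once, although their number is not bounded in terms of $w$.

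Section 2 gives background, and Section 3 states the complexity results. Section 4 describes the reduction. Section 5 treats databases without identifiers, and Section 6 discusses consequences and limits. Proofs are in the Appendix.

## 2 Background

### 2.1 Denial constraints and inconsistency degrees

A *denial constraint* (DC) is a sentence $\kappa:\ \neg\exists\bar v\,(A_1\wedge\dots\wedge A_d)$, where the $A_i$ are distinct relational atoms whose arguments are variables. The set of atoms is the *body*. A *violation* of $\kappa$ in an instance $D$ is the set of tuples onto which some homomorphism maps the body.

We say that $\kappa$ *has tids* if the first argument of each atom is a variable occurring nowhere else in $\kappa$. This is the representation with tuple identifiers used in [3, Sec. 4]. It applies whenever each relation has an attribute that the constraints ignore.

For a finite set $\Sigma$ of DCs and an instance $D$ with $N=|D|>0$ tuples, let
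$$\mathit{inc}(D,\Sigma)=\frac{\min\{|D\smallsetminus D'| : D'\subseteq D,\ D'\models\Sigma\}}{N}.$$
This is the measure $\textit{inc-deg}^{c,g_3}$ of [3]. An *$(\alpha,\varepsilon)$-estimate*, for $\alpha\ge1$, is a number between $\mathit{inc}(D,\Sigma)/\alpha-\varepsilon$ and $\alpha\cdot\mathit{inc}(D,\Sigma)+\varepsilon$. Running times refer to data complexity. Randomized algorithms may err with probability $1/3$.

The set $\Sigma$ is *reduced* if every endomorphism of each body is an automorphism, and no body maps homomorphically to another. Deleting redundant atoms and DCs turns any set into an equivalent reduced one, unique up to renaming [5, 23]. This preserves tids and the inconsistency degree.

### 2.2 Hypergraphs and submodular width

The hypergraph $H(\kappa)$ has the variables of $\kappa$ as vertices and the variable sets of its atoms as edges. Two vertices are adjacent if some edge contains both. A vertex set is *connected* if it is nonempty and connected under this adjacency. Two connected sets that meet a common edge have a connected union.

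The *submodular width* of a hypergraph $H$ is
$$\mathrm{subw}(H)=\sup_b\ \min_T\ \max_{B\text{ a bag of }T} b(B).$$
Here $T$ ranges over tree decompositions of $H$, and $b$ over monotone submodular functions with $b(\emptyset)=0$ and $b(e)\le1$ for all edges $e$. The *width* of $\kappa$ is $\mathrm{subw}(H(\kappa))$. The width of $\Sigma$ is the largest width of a DC in its reduced form.

We use two published results.

**Fact 1** (Abo Khamis, Ngo and Suciu [1]). *A fixed Boolean conjunctive query of submodular width $w$ can be evaluated in time $O(N^w\,\mathrm{polylog}\,N)$.*

A *fractional $(A,B)$-separator* is a nonnegative weighting of the edges in which, for every path from $A$ to $B$, the edges meeting the path have total weight at least $1$.

**Fact 2** (Marx [21, Theorem 5.1 of the arXiv version]). *There is an absolute constant $\lambda\in(0,1)$ with the following property. If $\mathrm{subw}(H)>\frac32(K+1)$, then there are a vertex set $W$ and a nonnegative vertex weighting $\mu$ such that:*

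- *$\mu(W)\ge K$, and $\mu(e)\le1$ for every edge $e$;*
- *for disjoint $A,B\subseteq W$, every fractional $(A,B)$-separator has total weight at least $\lambda\min\{\mu(A),\mu(B)\}$.*

### 2.3 The complexity hypothesis

We use rETH through a standard consequence of sparsification [14] and linear-size reductions [10]. There is $\delta>0$ such that no randomized algorithm decides 3-colourability of $n$-vertex graphs of maximum degree $4$ in time $O(2^{\delta n})$.

## 3 Complexity of Estimating the Inconsistency Degree

The usual greedy approximation needs only consistency tests.

**Proposition 1.** *Let $\Sigma$ have width $w$ and at most $d$ atoms per DC. A $(d,0)$-estimate of $\mathit{inc}(D,\Sigma)$ can be computed deterministically in time $O(N^{w+1}\,\mathrm{polylog}\,N)$.* □

Our main result says that neither a worse ratio nor a small additive error can lower this exponent by more than a logarithmic factor.

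**Theorem 1.** *Assume rETH. There are constants $c>0$ and $w_0$ such that the following holds. Let $\Sigma$ be a reduced set of DCs with tids, and let $\kappa\in\Sigma$ have $d$ atoms and width $w\ge w_0$. Then no randomized algorithm with running time $O(N^{cw/\log w})$ distinguishes instances with $D\models\Sigma$ from instances with $\mathit{inc}(D,\Sigma)=1/d$.* □

**Remark 1.** For a single DC without self-joins, the degree never exceeds $1/d$, since one can empty the smallest of its $d$ relations. In that case Theorem 1 is about telling the least possible degree from the greatest. □

**Corollary 1.** *Assume rETH, and let $\mathcal C$ be a class of finite sets of DCs with tids. The following are equivalent, where hidden constants may depend on $\Sigma$ and $\varepsilon$.*

1. *The sets in $\mathcal C$ have bounded width.*
2. *For some $\tau$, consistency with each $\Sigma\in\mathcal C$ can be decided in randomized time $O(N^\tau)$.*
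3. *For some $\tau$, each $\Sigma\in\mathcal C$ has a ratio $\alpha$ such that, for every $\varepsilon>0$, an $(\alpha,\varepsilon)$-estimate can be computed in randomized time $O(N^\tau)$.* □

Theorem 1 follows from an unconditional reduction.

**Theorem 2.** *There are absolute constants $C$ and $w_1$ such that the following holds. Fix a reduced set $\Sigma$ of DCs with tids, and $\kappa\in\Sigma$ with $d$ atoms and width $w\ge w_1$. Let $G$ be an $n$-vertex graph of maximum degree $4$, with $n$ sufficiently large. One can compute, in time $N\cdot\mathrm{poly}(n)$, an instance $D$ with $N\le2^{Cn\log w/w}$ tuples such that:*

*(a) If $G$ is not 3-colourable, then $D\models\Sigma$.*

*(b) If $G$ is 3-colourable, then $\mathit{inc}(D,\Sigma)=1/d$. Moreover, every violation has exactly $d$ tuples, and some probability distribution on violations contains each tuple with probability exactly $d/N$.* □

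## 4 The Reduction

We first encode a colouring so that small groups of checkers learn nothing about it. We then place the checkers inside $H(\kappa)$ so that each atom overhears only a small group.

### 4.1 Certificates that hide the colouring

Fix $t\ge2$ and write $[t]=\{1,\dots,t\}$. Discard the isolated vertices of $G$ and orient its edges arbitrarily. We build a network of *nodes* joined by *wires*. Arithmetic is in $\mathbb F_3$, whose nonzero elements are $\pm1$.

For each vertex $u$ and $j\in[t]$ there is a node $(u,j)$, in row $0$ and column $j$. For each edge $f=(u,u')$ and $p,j\in[t]$ there is a node $(f,p,j)$, in row $p$ and column $j$. The wires are as follows.

- Each of $(u,j)$ and $(u',j)$ is joined to $(f,1,j)$ by a wire carrying an element of $\mathbb F_3$. Let $y_{f,0,j}$ be the first value minus the second.
- For $p<t$, a wire from $(f,p,j)$ to $(f,p+1,j)$ carries $y_{f,p,j}\in\mathbb F_3$.
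- For $j<t$, a *horizontal* wire from $(f,p,j)$ to $(f,p,j+1)$ carries a sign in $\{\pm1\}$ and an element $z_{f,p,j}\in\mathbb F_3$.

Put $z_{f,p,0}=z_{f,p,t}=0$. Put $y_{f,t,1}=1$, and $y_{f,t,j}=0$ for $j>1$.

Node $(u,j)$ requires that all its wires carry the same value, denoted $x_{u,j}$. Node $(f,p,j)$ requires that its horizontal wires carry the same sign $r$, and that
$$y_{f,p,j}-r\,y_{f,p-1,j}=z_{f,p,j}-z_{f,p,j-1}.\tag{1}$$
A *solution* is an assignment to the wires that meets all requirements. It *induces* the colouring $\chi(u)=\sum_jx_{u,j}$. Let $\Omega_\chi$ be the set of solutions inducing $\chi$.

**Lemma 1.**

*(a) $\Omega_\chi$ is nonempty if and only if $\chi$ is a proper colouring.*

*(b) Fix $p^*,j^*\in[t]$, and call a node visible if it lies outside row $p^*$ and outside column $j^*$. There is a polynomial-time simulator that, given only $G$, maps independent uniform seeds from $\mathbb F_3$ or $\{\pm1\}$ to values for all wires at visible nodes. It has three properties:*

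- *Every seed is attached to a vertex or an edge of $G$. The wires at a node depend on $O(t)$ seeds, all attached to the node's vertex, or to its edge and that edge's endpoints.*
- *The requirements of visible nodes always hold.*
- *For every proper $\chi$, the output is distributed as the restriction of a uniform element of $\Omega_\chi$.*

*(c) For proper $\chi$, the restriction of a uniform element of $\Omega_\chi$ to any set of wires is uniform on its support.* □

### 4.2 Parties inside a constraint

A *routing* in $H$ is a random triple $(X,Y,P)$, where $X,Y$ are independent, identically distributed vertices, and $P$ is a connected set containing both. Its *congestion* is $\max_e\Pr[P\text{ meets }e]$. Let $\gamma(H)$ be the least congestion of a routing. It is positive, and it is attained by compactness.

**Lemma 2.** *If $w=\mathrm{subw}(H)$ exceeds an absolute constant, then $\gamma(H)=O(\log w/w)$.* □

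Low congestion limits how much an atom sees. For privacy we also need to limit how many checkers it overhears. An optimal routing provides this.

**Lemma 3.** *Let $k=\lfloor1/(8\gamma(H))\rfloor\ge1$. There are edges $e_1,\dots,e_k$, an even integer $M$, and connected sets $Q_{i\ell}$ for $i\in[k]$, $\ell\in[M]$, such that:*

*(a) $Q_{i\ell}$ meets $e_i$.*

*(b) For each $\ell$, the sets $Q_{1\ell},\dots,Q_{k\ell}$ have a common vertex.*

*(c) For every edge $e$ we have $\sum_ia_i(e)\le17$, where $a_i(e)=|\{\ell: Q_{i\ell}\text{ meets }e\}|/M$.* □

### 4.3 The database

Apply Lemma 3 to $H(\kappa)$, and call $1,\dots,k$ the *parties*. By Lemma 2, $k=\Omega(w/\log w)$. Set $t=68$, and take $w_1$ large enough that $k\ge t(t+1)$. All these objects depend only on $\kappa$. From here on, $n$ is large in terms of $\kappa$, and the constants in $O(n/k)$ are absolute.

**Assigning nodes.** Choose $t(t+1)$ disjoint groups of $\lfloor k/(t(t+1))\rfloor$ parties, one for each pair of a row and a column. Spread the nodes of each such pair evenly over its group. Each party receives $O(n/k)$ nodes, and each wire joins nodes of different parties. Furthermore:

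> $(\ast)$ For any set of fewer than $t$ parties, some choice of $p^*,j^*\in[t]$ makes all their nodes visible.

The *message* of a pair of parties $\{i,i'\}$ is the string $m_{ii'}$ over $\mathbb F_3$ that lists the values of the wires between their nodes.

**Sharing messages.** Fix a finite extension field of $\mathbb F_3$ with distinct elements $\beta_1,\dots,\beta_M$. Pad each message with zeros and cut it into blocks of $M/2$ field elements. Use each block as the upper $M/2$ coefficients of a polynomial of degree less than $M$, and choose the lower $M/2$ coefficients uniformly. The *$\ell$-th share* of the message lists the values of these polynomials at $\beta_\ell$.

By interpolation, all $M$ shares determine the message, while any $M/2$ shares are uniform and independent of it. Lengths are counted in symbols of $\mathbb F_3$. A share has length $2|m_{ii'}|/M$, and each party has $L_i:=\sum_{i'}|m_{ii'}|=O(n/k)$.

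The $\ell$-th share of $m_{ii'}$ is *stored* at every variable of the connected set $Q_{i\ell}\cup Q_{i'\ell}$. An edge $e$ *sees* the shares stored at its variables. It therefore sees at most $M(a_i(e)+a_{i'}(e))$ shares of $m_{ii'}$.

**Simulating an atom.** Let $B_e=\{i:a_i(e)>1/4\}$. By Lemma 3(c), $|B_e|<t$. The following procedure $S_e$ outputs a value for every share that $e$ sees.

1. Using $(\ast)$ and Lemma 1(b), generate the wires at the nodes of the parties in $B_e$. Draw only the seeds on which these wires depend.
2. Encode, as above, every message that involves a party in $B_e$.
3. For every other message, choose the shares seen by $e$ uniformly and independently.

Steps 1 and 2 use $O(n/k)$ random symbols. Step 3 uses at most
$$\sum_{i<i'}2|m_{ii'}|\,(a_i(e)+a_{i'}(e))=2\sum_ia_i(e)L_i=O(n/k).$$
Each symbol is uniform on two or three values. We may thus regard every $S_e$ as a function of a uniform $\theta\in\mathbb Z_6^L$, with one $L=O(n/k)$ for all edges.

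**The tuples.** For each atom $A$, with edge $e$, and each $\theta\in\mathbb Z_6^L$, put one tuple into $D$. It is obtained from $A$ by replacing each variable $v$ with the constant
$$\big(v,\ \text{the shares stored at }v\text{, as output by }S_e(\theta)\big),$$
and appending $\theta$ to the constant in the tid position. All tids are distinct, so $N=d\cdot6^L$.

## 5 Databases without Tuple Identifiers

Identifiers let us give all atoms the same number of tuples. Without them, Theorem 1 fails for some DCs.

**Example 1.** Consider the DC
$$\neg\exists\bar v\,\Big(\bigwedge_{i\le k}V(v_i)\wedge\bigwedge_{i<i'\le k}E(v_i,v_{i'})\Big),$$
with $d$ atoms. It is reduced, and $b(S)=|S|/2$ shows that its width is at least $k/2$.

Suppose the inconsistency degree is at least $\varepsilon$. A maximal family of disjoint violations has at least $\varepsilon N/d$ members. Because of the $V$-atoms, these violations share no constants. At most $\varepsilon N/(2d)$ constants occur in more than $4d/\varepsilon$ tuples of $E$, so some violation avoids all such constants. A bounded-degree search finds it in time $O(N\log N)$. □

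Without the unary atoms, hardness returns, with the optimal order of exponent. Orienting edges between the parts of a $k$-partite graph turns the next statement into one about the DC $\neg\exists\bar v\bigwedge_{i<i'}E(v_i,v_{i'})$.

**Theorem 3.** *Assume rETH. There is $c>0$ such that, for every sufficiently large fixed $k$, no randomized algorithm with running time $O(N^{ck})$ distinguishes the following two kinds of simple $k$-partite graphs with $N$ edges:*

- *graphs with no $k$-clique;*
- *graphs from which at least $N/(4k^2)$ edges must be deleted to destroy all $k$-cliques.* □

## 6 Extensions and Discussion

The lower bounds in Sections 6.1 and 6.2 hold under the assumptions of Theorem 1. In case (b) of Theorem 2 there are at least $N/d^2$ pairwise disjoint violations, because the union of a maximal disjoint family meets every violation.

### 6.1 Other inconsistency measures

Three further measures from [3] vanish on consistent instances and are large in case (b).

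- The Jaccard measure is the fraction of tuples missing from some subset-repair. It equals $1$. Indeed, every tuple lies in a violation, and the other $d-1$ tuples of that violation extend to a repair that omits it.
- The fraction of inconsistent sub-instances is at least $1-(1-2^{-d})^{N/d^2}$.
- The null-based attribute measure is at least $1/(dr)$, where $r$ is the largest arity, since at least $N/d$ tuples must be changed.

So for each of them, any constant ratio with a small enough additive error needs time $N^{\Omega(w/\log w)}$.

### 6.2 Sampling and updates

Keep each tuple independently with probability $(2d^2/N)^{1/d}$. In case (b), the sample contains a violation with probability at least $1-e^{-2}$. A sample of expected size $O(N^{1-1/d})$ thus holds enough information to separate the two cases. Nevertheless, no statistic that separates them can be evaluated in time $O(N^{cw/\log w})$.

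Similarly, suppose that such estimates are maintained under insertions in amortized time $O(N^\tau)$. Inserting all tuples gives a static algorithm with exponent $\tau+1$, so $\tau>cw/\log w-1$.

### 6.3 Limits of the results

Our constants are large, and the theorems say nothing about small constraints such as the triangle. We have not classified DCs with built-in comparisons. Example 1 shows that a classification without tids needs a different width measure. Finally, removing the logarithm from Theorem 1 would also remove it from Marx's lower bound for exact evaluation [20].

## Appendix. Proofs of Results

**Proof of Proposition 1:** Reduce $\Sigma$, and test consistency with Fact 1. In an inconsistent instance, a violation can be found as follows. Start with $S=\emptyset$ and a list $T$ of all tuples. While $S$ is consistent, find by binary search the shortest prefix of $T$ that is inconsistent together with $S$. Move its last tuple to $S$, and keep in $T$ only the tuples before it.

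The final $S$ is minimally inconsistent. Hence it is a violation, $|S|\le d$, and $O(d\log N)$ tests were made. Delete $S$ and repeat until the instance is consistent. This takes at most $N$ rounds. The deleted violations are disjoint, and every repair omits a tuple from each. So the number of deleted tuples lies between the optimum and $d$ times the optimum. □

**Proof of Lemma 1:** Put $Y_{f,p}=\sum_jy_{f,p,j}$. In a solution, all horizontal wires in row $p$ of $f=(u,u')$ carry one sign $r_{f,p}$. Summing (1) over $j$ gives $Y_{f,p}=r_{f,p}Y_{f,p-1}$. Since $Y_{f,t}=1$, we get $\chi(u)-\chi(u')=Y_{f,0}\ne0$. Thus the induced colouring is proper.

*Part (b).* The seeds are the $x_{u,j}$ with $j\ne j^*$, and the $r_{f,p}$ and $z_{f,p,j}$ with $p\ne p^*$ and $1\le j<t$. Consider a column $j\ne j^*$.

- Starting from $y_{f,0,j}=x_{u,j}-x_{u',j}$, equation (1) in rows $1,\dots,p^*-1$ determines $y_{f,p,j}$ for $p<p^*$.
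- Starting from the constant $y_{f,t,j}$, equation (1) in rows $t,\dots,p^*+1$ determines $y_{f,p,j}$ for $p\ge p^*$.

This defines all wires at visible nodes, and the first two properties are immediate.

Now let $\chi$ be proper. We claim that each choice of seeds extends to exactly one element of $\Omega_\chi$. The value $x_{u,j^*}$ is forced by $\chi(u)$. Column $j^*$ is then forced by the same two recursions. It remains to satisfy row $p^*$. The recursions give
$$Y_{f,p^*-1}=\pm(\chi(u)-\chi(u'))\ne0,\qquad Y_{f,p^*}=\pm1.$$
So $r_{f,p^*}$ must be $Y_{f,p^*}/Y_{f,p^*-1}$, which is a sign. The $z_{f,p^*,j}$ must be the partial sums of the left sides of (1). The full sum is $0$, as required.

Choices of seeds are therefore in bijection with $\Omega_\chi$. This proves the third property and completes (a).

*Part (c).* Elements of $\Omega_\chi$ correspond bijectively to arrays $(x,y)$ with $\sum_jx_{u,j}=\chi(u)$ and $Y_{f,p}\ne0$ for $0<p<t$. The remaining values are
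$$r_{f,p}=Y_{f,p}/Y_{f,p-1},\qquad z_{f,p,j}=\sum_{h\le j}\big(y_{f,p,h}-r_{f,p}\,y_{f,p-1,h}\big).$$
Given solutions $\omega=(x,y)$ and $\omega'=(x',y')$ in $\Omega_\chi$, define
$$\xi=x'-x,\qquad \sigma_{f,p}=Y'_{f,p}/Y_{f,p},\qquad \eta_{f,p,j}=y'_{f,p,j}-\sigma_{f,p}\,y_{f,p,j}\quad(0\le p\le t).$$
Both $\xi$ and $\eta$ sum to zero over $j$. At the boundaries, $\sigma_{f,0}=\sigma_{f,t}=1$, $\eta_{f,0,j}=\xi_{u,j}-\xi_{u',j}$ and $\eta_{f,t,j}=0$.

With these constants fixed, the substitution $x\mapsto x+\xi$, $y\mapsto\sigma y+\eta$ is a permutation of $\Omega_\chi$ that takes $\omega$ to $\omega'$. On the horizontal wire with index $(f,p,j)$ it acts by
$$r\mapsto r'=\sigma_{f,p}\,\sigma_{f,p-1}\,r,\qquad z\mapsto\sigma_{f,p}\,z+\sum_{h\le j}\big(\eta_{f,p,h}-r'\eta_{f,p-1,h}\big).$$
Thus it permutes the values of each wire separately. For any set of wires, it maps the solutions that agree there with $\omega$ bijectively onto those that agree there with $\omega'$. All restrictions that occur are therefore equally likely. □

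**Proof of Lemma 2:** Take $W$ and $\mu$ from Fact 2, and now write $K=\mu(W)=\Omega(w)$. We may assume that $\mu>0$ on $W$. Let $\pi=\mu/K$ on $W$; the *mass* of a set is its $\pi$-measure. Each vertex has mass at most $1/K$. The zero weighting cannot separate two vertices of $W$, so $W$ lies in one connected component, in which we work. Put $\rho=32/(\lambda K)$. For large $w$ we have $K>16$ and $\rho\le1$.

For a probability distribution $s$ on edges, let $s(P)$ be the total weight of the edges meeting $P$. Define
$$\mathrm{dist}(v,v')=\min\{s(P):P\text{ connected},\ v,v'\in P\}.$$
This function is symmetric, is at most $1$, and satisfies the triangle inequality. It need not vanish on the diagonal.

By the minimax theorem, the least congestion of a routing with endpoint law $\pi$ is $\max_s\mathbb E\,\mathrm{dist}(X,Y)$. So we fix $s$ and bound this expectation. Write $\mathrm{Ball}(o,r)=\{v\in W:\mathrm{dist}(o,v)\le r\}$.

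Call two disjoint sets $A,B\subseteq W$ *$r$-far* if all distances between them are at least $r>0$. Then $s/r$ is a fractional $(A,B)$-separator of weight $1/r$, and Fact 2 gives
$$\min\{\pi(A),\pi(B)\}\le\frac{\rho}{32r}.\tag{2}$$
This has the following consequence.

> $(\dagger)$ A family of pairwise $\rho$-far sets, each of mass less than $1/16$, has total mass less than $3/16$.

Otherwise the family could be split greedily into two unions of mass at least $1/16$ each, contradicting (2).

Let $R=(4+\log_2(16K))\rho$. We claim that some ball of radius $R$ has mass at least $1/16$. Suppose not.

*Step 1: most of $W$ is covered by few small balls.* Call a vertex $v$ *heavy* if $s(\{v\})\ge\rho$, and *light* otherwise. A *piece* is either a single heavy vertex, or a maximal connected set $Z$ of light vertices that has $s(Z)<\rho$.

A connected set joining two pieces contains a heavy vertex. So the traces of the pieces on $W$ are pairwise $\rho$-far. Each has mass less than $1/16$, being a single vertex or contained in a ball of radius $\rho$. By $(\dagger)$, the set $U$ of vertices of $W$ in no piece has mass more than $13/16$.

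For $v\in U$, grow a connected set of light vertices from $v$, one vertex at a time. Each step adds less than $\rho$ to its $s$-value. Hence we reach a connected set $Z_v\ni v$ with $\rho\le s(Z_v)<2\rho$.

Choose a maximal subfamily of the $Z_v$ such that no edge meets two members. It has at most $1/\rho\le K$ members. Pick a *centre* in each. Every $Z_v$ meets a common edge with some member. Therefore $U$ is covered by the balls of radius $4\rho$ around the centres.

*Step 2: ball growing.* Start with $U'=U$. While some centre $o$ has $\pi(\mathrm{Ball}(o,4\rho)\cap U')\ge1/(16K)$, take the least $h\ge0$ with
$$\pi\big(\mathrm{Ball}(o,(5+h)\rho)\cap U'\big)\le2\,\pi\big(\mathrm{Ball}(o,(4+h)\rho)\cap U'\big).$$
Then $h\le\log_2(16K)$. Record the smaller of these two sets as a *cluster*, and remove the larger from $U'$.

At the end, $\pi(U')<1/16$. The removed sets have total mass more than $12/16$, so the clusters have total mass more than $6/16$. By the triangle inequality they are pairwise $\rho$-far. Each lies in a ball of radius $R$, and so has mass less than $1/16$. This contradicts $(\dagger)$ and proves the claim.

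*Step 3: the average distance.* Let $\pi(\mathrm{Ball}(o,R))\ge1/16$. For $r\ge\rho$, this ball and $W\smallsetminus\mathrm{Ball}(o,R+r)$ are $r$-far. By (2), the latter set has mass at most $\rho/r$. Hence
$$\mathbb E\,\mathrm{dist}(X,Y)\le2\,\mathbb E\,\mathrm{dist}(o,Y)\le2\Big(R+\rho+\int_\rho^1\frac\rho r\,dr\Big)=O\Big(\frac{\log K}{K}\Big).\qquad\square$$

**Proof of Lemma 3:** Let $(X,Y,P)$ be a routing with congestion $\gamma=\gamma(H)$ and endpoint law $\pi$. We choose $e_1,e_2,\dots$ greedily, so that each of the disjoint events
$$E_i=\{P\text{ meets }e_i\text{ and none of }e_1,\dots,e_{i-1}\}$$
has probability at least $\gamma/8$.

Suppose that this stops with fewer than $k$ edges. Let $F$ be the event that $P$ meets none of them. Then $\Pr[F]\ge1-k\gamma\ge7/8$, and
$$\Pr[F\text{ and }P\text{ meets }e]<\gamma/8\quad\text{for every edge }e.\tag{3}$$
We construct a routing of congestion less than $\gamma$.

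On the support of $\pi$, let $g(x,y)=\Pr[F\mid X=x,Y=y]$. Call $x$ *good* if $\Pr[F\mid X=x]\ge3/4$. By Markov's inequality, the good vertices have mass at least $1/2$. For good $x,x'$,
$$\sum_y\pi(y)\min\{g(x,y),g(x',y)\}\ge\tfrac34+\tfrac34-1=\tfrac12.$$
Draw $x,x'$ independently from $\pi$ conditioned on being good. Draw $y$ with probability proportional to its term in this sum. Draw $P_1$ from the law of $P$ given $X=x$, $Y=y$ and $F$. Draw $P_2$ likewise, with $x'$ in place of $x$.

Both sets contain $y$, so $(x,x',P_1\cup P_2)$ is a routing. By (3),
$$\Pr[P_1\text{ meets }e]\le\sum_{x,y}2\pi(x)\cdot2\pi(y)\,g(x,y)\Pr[P\text{ meets }e\mid x,y,F]<\gamma/2,$$
where terms with $g(x,y)=0$ are omitted. The same bound holds for $P_2$. This contradicts the minimality of $\gamma$, so $e_1,\dots,e_k$ exist.

Now draw one vertex $Z$ from $\pi$. For each $i$, independently of $Z$, draw $(X_i,Y_i,P_i)$ from the routing conditioned on $E_i$. Then draw $P_i'$ from the law of $P$ given $X=X_i$ and $Y=Z$. The set $Q_i=P_i\cup P_i'$ is connected, meets $e_i$, and contains $Z$.

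Fix an edge $e$, and let $\phi(x)=\Pr[P\text{ meets }e\mid X=x]$. The $E_i$ are disjoint and have probability at least $\gamma/8$. Hence
$$\sum_i\Pr[P_i\text{ meets }e]\le\frac8\gamma\Pr[P\text{ meets }e]\le8.$$
Since $X$ and $Y$ are independent, we also have
$$\sum_i\Pr[P_i'\text{ meets }e]=\sum_i\mathbb E[\phi(X)\mid E_i]\le\frac8\gamma\,\mathbb E\,\phi(X)\le8.$$
Take $M$ independent copies of $(Q_1,\dots,Q_k)$. There are finitely many edges, so by the law of large numbers (c) holds with positive probability for large even $M$. □

**Proof of Theorem 2:** Take $D$ from Section 4.3. The bounds on size and time follow from $L=O(n/k)$ and $k=\Omega(w/\log w)$.

*The shape of violations.* Sending each constant to its first component is a homomorphism from $D$ to the body of $\kappa$. Since $\Sigma$ is reduced, $D$ violates no other member of $\Sigma$.

Let $h$ be a homomorphism from the body of $\kappa$ to $D$. Followed by this projection, it gives an endomorphism of the body, hence an automorphism. Precomposing $h$ with the inverse automorphism does not change its image. So we may assume that $h(v)$ has first component $v$ for every variable $v$. The tid position then shows that $h$ sends each atom to a tuple generated for that atom. Thus every violation consists of exactly one tuple for each of the $d$ atoms.

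*Part (a).* Suppose that such an $h$ exists. If a share is stored at two variables of one atom, its two values under $h$ come from one run of that atom's procedure, so they agree. Each share is stored on a connected set. Hence $h$ gives each share a single value.

By Lemma 3(a), $a_i(e_i)=1$. So $i\in B_{e_i}$, and $e_i$ sees all $M$ shares of every message of party $i$. By Steps 1 and 2 of $S_{e_i}$, these shares encode messages that satisfy the requirements of all nodes of party $i$. The shares determine the message, so the two parties of each message obtain the same wire values. We have a solution, and $G$ is 3-colourable by Lemma 1(a).

*Part (b).* Let $\chi$ be a proper colouring. Draw a uniform element of $\Omega_\chi$, and encode all its messages with independent randomness.

For each edge $e$, the shares seen by $e$ are distributed exactly as $S_e(\theta)$ for uniform $\theta$. Indeed, by Lemma 1(b), the messages involving a party in $B_e$ have the correct joint law, and $S_e$ encodes them in the same way. Of any other message, $e$ sees at most $M(\frac14+\frac14)=M/2$ shares. These are uniform and independent, even conditionally on the solution and on the encodings of all other messages.

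For each atom, with edge $e$, choose $\theta$ uniformly among those for which $S_e(\theta)$ equals the shares that $e$ sees. By the previous paragraph, $\theta$ is uniform on $\mathbb Z_6^L$. The $d$ chosen tuples agree on common variables, because no tid variable is common to two atoms. They form a random violation that contains each tuple of $D$ with probability exactly $6^{-L}=d/N$.

If deleting a set $T$ restores consistency, then $T$ meets this violation with probability $1$. The union bound gives $|T|\ge N/d$. Conversely, deleting the $N/d$ tuples generated for one atom destroys all violations. Therefore $\mathit{inc}(D,\Sigma)=1/d$. □

**Proof of Theorem 1:** Choose $c<\delta/C$, with $\delta$ from Section 2.3 and $C$ from Theorem 2. Choose $w_0\ge w_1$ so that $cw/\log w\ge1$ for all $w\ge w_0$. Running the supposed algorithm on the instance of Theorem 2 decides 3-colourability in time $2^{cCn}\mathrm{poly}(n)=O(2^{\delta n})$. This contradicts rETH. □

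**Proof of Corollary 1:** Statement 1 implies statements 2 and 3, by Fact 1 and Proposition 1. A consistency test distinguishes the two cases of Theorem 1. So does an $(\alpha,\varepsilon)$-estimate with $\varepsilon<1/(2\alpha d)$. If the widths in $\mathcal C$ are unbounded, Theorem 1 therefore excludes every common exponent $\tau$. □

**Proof of Theorem 3:** Use the network of Section 4.1 with $t=3$. Form twelve disjoint groups of $\lfloor k/12\rfloor$ of the $k$ parties, one for each pair of a row and a column. Assign each node independently to a uniform party in its group. Property $(\ast)$ holds for any two parties.

Call two nodes *close* if the vertices or edges of $G$ to which they belong have a vertex in common. Each node is close to $O(1)$ others. In expectation, each party has $O(n/k)$ nodes, and $O(n/k^2)$ close pairs are split between any two given parties. These counts have variance $O(n)$. By Chebyshev's inequality, for fixed $k$ all the bounds hold, with larger absolute constants, with probability $1-o(1)$. They can be checked, so we fix an assignment that satisfies them.

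*Views.* The *view* of a party is the list of values of the wires at its nodes. Using Lemma 1(b), enumerate the set $R_i$ of simulated views of each party. Also enumerate the set $R_{ii'}$ of jointly simulated pairs of views of each two parties. This takes time $2^{O(n/k)}$. Put
$$q_{ii'}=|R_i|\,|R_{i'}|/|R_{ii'}|.$$

Suppose that $\chi$ is a proper colouring. By Lemma 1(b) and (c), the views in a uniform element of $\Omega_\chi$ are uniform on $R_i$, and their pairs are uniform on $R_{ii'}$. So $\log q_{ii'}$ is the mutual information between the two views.

In their joint simulation, the two views are independent conditionally on the seeds that they have in common. There are $O(n/k^2)$ such seeds, since each comes from a close pair of nodes. The mutual information is at most the entropy of these seeds. Thus, for an absolute constant $C'$,
$$R_{ii'}\subseteq R_i\times R_{i'},\qquad 1\le q_{ii'}\le2^{C'n/k^2}.\tag{4}$$
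If (4) fails for some pair, we answer that $G$ is not 3-colourable. Otherwise we continue.

*The graph.* Let $q=\max q_{ii'}$ and $s_{ii'}=\lceil q/q_{ii'}\rceil$, so that $q\le q_{ii'}s_{ii'}\le2q$. Let
$$T=\max_i\ |R_i|\prod_{i'\ne i}s_{ii'}=2^{O(n/k)}.$$
Part $i$ of the graph is
$$V_i=R_i\times\prod_{i'\ne i}[s_{ii'}]\times[b_i],$$
where the integer $b_i$ is chosen so that $T\le|V_i|\le2T$. Join a vertex of $V_i$ to a vertex of $V_{i'}$ if their views form a pair in $R_{ii'}$ and their coordinates in $[s_{ii'}]$ are equal. The number of edges between these two parts is
$$N_{ii'}=\frac{|V_i|\,|V_{i'}|}{q_{ii'}\,s_{ii'}}\in\Big[\frac{T^2}{2q},\ \frac{4T^2}{q}\Big].$$
The graph has $N=2^{O(n/k)}$ edges and is built in time $2^{O(n/k)}$.

*Correctness.* A $k$-clique has one vertex in each part. Its views agree on common wires and meet the requirements of all nodes. So it yields a solution, and $G$ is 3-colourable.

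Conversely, let $\chi$ be proper. Draw a uniform element of $\Omega_\chi$, and independently a uniform element of each $[s_{ii'}]$ and each $[b_i]$. This defines a random $k$-clique whose edge between $V_i$ and $V_{i'}$ is uniform among the $N_{ii'}$ edges there. Any edge set meeting all $k$-cliques therefore has size at least
$$\min N_{ii'}\ge\frac{N}{8\binom k2}\ge\frac{N}{4k^2}.$$
An algorithm with running time $O(N^{ck})$, where $ck\ge1$, would thus decide 3-colourability in time $2^{O(cn)}$. For a small enough constant $c$, this contradicts rETH. □
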